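# A parity law for the exact controllability of networks of scalar strings, springs and masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite connected networks of scalar quasilinear strings whose junctions consist of point masses and linear springs. The graph may contain cycles. The controls are displacements of simple nodes or forces on masses. Exact controllability is understood locally, for sufficiently smooth states, with a linear bound on the solution. We determine the least number of controls for which some choice of junctions makes the network exactly controllable for a non-meagre set of string lengths. It is $\max\{1,\omega/2\}$, where $\omega$ is the number of nodes of odd degree, and a cut condition describes all admissible positions of the controls. For boundary controls and junctions whose end masses are pairwise joined by springs, we characterize the graphs that are exactly controllable for an open set of masses, stiffnesses and lengths. For linear strings and any given junctions, we obtain an algebraic criterion for controllability on a non-meagre set of lengths. With suitable junctions, square nets of any size are controllable from two sides. In contrast, no junctions make a trivalent network with two independent cycles controllable from the boundary for a non-meagre set of lengths.

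## 1. Introduction

This article concerns networks in which elastic strings are attached to small elastic bodies, each modeled by a graph of masses and springs. We ask which networks can be exactly controlled, and with how many controls.

For rigid junctions, described by continuity and Kirchhoff conditions, the answer is classical. With Dirichlet ends, exact boundary controllability in the energy space requires a tree with at most one uncontrolled simple node [4, 7, 13]; see [2] for a geometric formulation. Other networks can be controllable in weaker senses under arithmetic assumptions on the lengths [7], but arbitrarily small perturbations destroy these assumptions. Gu and Li [9] treated quasilinear scalar strings on trees, and Leugering and Schmidt [16] treated strings in space. In [3, 5], cycles are controlled by inserting controls into the transmission conditions. The construction in [5] uses a decomposition of the graph into paths.

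A point mass smooths the waves that cross it [10], and two masses joined by a spring smooth them by three orders [14]. Quasilinear strings with such dynamic conditions were studied in [19]. In [15], Leugering, Rodriguez and Wang introduced general spring–mass junctions and controlled a star of $n$ strings from $n-1$ ends. They asked how controllability is related to the algebra of the junction Laplacians, in particular when springs are missing. They left networks with cycles open.

We answer these questions for scalar displacements on arbitrary graphs. Once the junctions are elastic, cycles as such no longer prevent controllability. The obstruction that survives every choice of junctions comes from the nodes of odd degree.

The constructions below use the sidewise method of Li [17] and the transfer of Cauchy data across a spring from [15]. Bézout identities for compactly supported distributions were applied to networks in [20]. The uncontrollable modes that we construct correspond to the perfect scars of quantum graphs [8, 18]. The main new step is a topological proof that such modes exist for arbitrary junctions.

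### 1.1. Organization of this paper and main results

Section 2 gives the model (E) and the notion of exact controllability, which is local and includes a linear bound. In Section 3 we prove Theorem 1. For linear strings, it reduces controllability on a non-meagre set of lengths to quadratic equations built from the Laplacians. Section 4 contains the parity law, Theorem 2, and the classification of boundary-controlled networks with intact junctions, Theorem 3. Both hold for quasilinear strings. Corollary 2 carries the obstruction over to the spatial model of [15], linearized at a planar equilibrium without gravity. Examples close Section 4.

### 1.2. Notation

We write $\|\cdot\|_k$ for $C^k$ norms, $\langle\lambda\rangle=1+|\lambda|$, and $\mathbb T$ for the unit circle. A set is *meagre* if it is a countable union of nowhere dense sets. *Generic* means outside the zero set of a nonzero polynomial. A *trail* is a walk that repeats no edge. For a set $X$ of nodes, $e(X)$ is the number of strings with both ends in $X$, and $b(X)$ is the number with exactly one end in $X$.

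## 2. Modeling of networks of strings coupled by springs

Let $\mathcal G$ be a finite connected graph with strings $i\in\{1,\dots,n\}$ and nodes $j\in\mathcal J$. Loops and parallel strings are allowed. A node of degree $d_j$ is *simple* if $d_j=1$ and *multiple* otherwise. We assume that there is a multiple node.

String $i$ has length $\ell_i$, density $\rho_i>0$ and displacement $u^i(x,t)\in\mathbb R$. Its stress function $G^i$ is smooth, with $G^i(0)=0$ and $h_i:=(G^i)'(0)>0$. The strings are *linear* if $G^i(v)=h_iv$. We put
$$c_i=\sqrt{h_i/\rho_i},\qquad \eta_i=\sqrt{\rho_ih_i}.$$
If $\alpha$ is an end of string $i$, then $\alpha'$ is its other end and $\eta_\alpha=\eta_i$. The displacement at $\alpha$ is $z_\alpha$. The force there is $f_\alpha=G^i(u^i_x(0,t))$ at $x=0$, and $f_\alpha=-G^i(u^i_x(\ell_i,t))$ at $x=\ell_i$.

A *junction* at a multiple node $j$ is a finite set $\mathcal M^j$ of masses $m_\alpha>0$, with stiffnesses $\kappa_{\alpha\beta}=\kappa_{\beta\alpha}\ge0$ for $\alpha\neq\beta$. Every string end at $j$ carries its own mass. Any further masses are *interior*, and for them $f_\alpha=0$. The mass matrix and the Laplacian are
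$$\mathbf M^j=\operatorname{diag}(m_\alpha),\qquad (\mathbf L^jz)_\alpha=\sum_\beta\kappa_{\alpha\beta}(z_\alpha-z_\beta).$$

Node $j$ is allowed $p_j\ge0$ controls. We write $p(X)=\sum_{j\in X}p_j$ and assume $p(\mathcal J)\ge1$. A simple node is controlled ($p_j=1$) or clamped ($p_j=0$). At a multiple node, at most $p_j$ masses are *forced*. A *design* is a choice of the junctions and of the forced masses. The system is
$$
\begin{cases}
\rho_iu^i_{tt}=[G^i(u^i_x)]_x &\text{in }(0,\ell_i)\times(0,T),\\
m_\alpha\ddot z_\alpha+(\mathbf L^jz)_\alpha=f_\alpha+U_\alpha &\text{for }\alpha\in\mathcal M^j,\ j\text{ multiple},\\
z_\alpha=U_\alpha &\text{at simple nodes},
\end{cases}\tag{E}
$$
where $U_\alpha=0$ except at controlled simple nodes and forced masses. This is the scalar form of the model in [15], with unequal stiffnesses and interior masses permitted.

A *motion* is a classical solution of (E) for some controls. A *$C^k$ state* consists of pairs $(u^i,u^i_t)\in C^k\times C^{k-1}$ and of the positions and velocities of the interior masses. It is required to satisfy the compatibility conditions of order $k$ for the node equations that contain no control.

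**Definition 1.** The network is *exactly controllable* if there are $k\geq2$ and $T,C,\varepsilon_0>0$ with the following property. Any two $C^k$ states of norm at most $\varepsilon\le\varepsilon_0$ are joined by a $C^2$ motion on $[0,T]$ of norm at most $C\varepsilon$.

The loss of derivatives accounts for the smoothing at the masses. Unless stated otherwise, $\rho_i$ and $G^i$ are fixed, and $\ell=(\ell_i)$ ranges over $(0,\infty)^n$.

## 3. Well-posedness and hidden modes of (E)

We use the following standard facts on semi-global classical solutions. Fix $\tau>\max_i\ell_i/c_i$.

**Lemma 1.** *Let $k\ge2$ and $T>0$, and let the data below be sufficiently small.*

*(A) A $C^k$ state at $t=0$ or at $t=T$, with compatible displacement controls in $C^k$ and force controls in $C^{k-2}$, determines a unique $C^k$ solution on $[0,T]$. The same holds for one string with a forced mass at one end and a prescribed displacement at the other.*

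*(B) Cauchy data $(z,f)\in C^k\times C^{k-1}$ on $[t_1,t_2]\subset[0,T]$, given at one end of a string, determine a unique $C^k$ solution in their domain of determinacy. This domain contains $[0,\ell_i]\times[t_1+\tau,t_2-\tau]$.*

*In both cases the norm of the solution is at most a constant times that of the data. For $k\ge3$, differences of solutions obey the same bound with $k-1$ in place of $k$. The constants are locally uniform in $(m,\kappa,\ell)$.*

For $k=2$ see [17, 19] and [15, Theorem 1]. Higher regularity follows by differentiating in $t$. Differences solve a linear system whose first-order coefficients are of class $C^{k-2}$. For general junctions, (A) reduces to Dirichlet problems on the separate strings: displacements in $C^k$ produce forces in $C^{k-1}$, and the mass equations return displacements in $C^k$. On short time steps this map preserves a ball of $C^k$ and contracts in $C^{k-1}$.

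**Splices.** Given two small states and a large $T$, use (A) to choose motions $u^-$ and $u^+$ on $[0,T]$ of size $O(\varepsilon)$, with the given initial and final state respectively. A quantity $w$, such as a trace or a string solution, is a *splice of width $\theta$* if
$$w=w^-\ \text{ for }t\le T/2-\theta,\qquad w=w^+\ \text{ for }t\ge T/2+\theta.$$
To prove controllability it suffices to construct a motion of size $O(\varepsilon)$ that is a splice.

Fix a smooth $\chi$ equal to $1$ for $t\le T/2-1$ and to $0$ for $t\ge T/2+1$. Put $w^\chi=\chi w^-+(1-\chi)w^+$. By (B), if $T/2>\theta+2\tau$, spliced Cauchy data of width $\theta$ generate a spliced string solution of width $\theta+\tau$. Near $t=0$ and $t=T$ it is extended by $u^\pm$.

**Hidden modes.** Let $\xi$ be a vector with an entry $\hat z_\alpha$ for every unforced mass and an entry $\hat f_\alpha$ for every clamped end. Complete these data as follows:

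- $\hat z_\alpha=0$ at forced masses and at all simple nodes;
- $\hat f_\alpha=0$ at controlled simple nodes;
- $\hat f=(\mathbf L^j-\lambda^2\mathbf M^j)\hat z$ on each $\mathcal M^j$.

For a solution of $h_i\phi''+\lambda^2\rho_i\phi=0$, the displacement and linearized force at the two ends are related by the matrix
$$\Theta_i=\begin{pmatrix}\cos(\lambda\ell_i/c_i)&(\lambda\eta_i)^{-1}\sin(\lambda\ell_i/c_i)\\ \lambda\eta_i\sin(\lambda\ell_i/c_i)&-\cos(\lambda\ell_i/c_i)\end{pmatrix},\qquad \Theta_i^2=I,\quad \det\Theta_i=-1.$$
Let $E\xi$ consist of the values $\hat f_\beta$ at the interior masses and of the defects
$$q_i=(\hat z_{\alpha'},\hat f_{\alpha'})^T-\Theta_i(\hat z_\alpha,\hat f_\alpha)^T,$$
where $\alpha$ is the end $x=0$ of string $i$. For real $\lambda$, a nonzero real $\xi\in\ker E$ is a *hidden mode*. It describes an eigenfunction of the linearized network on which the controls do no work.

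A hidden mode is *internal* if it vanishes on all strings. Equivalently, it solves $\mathbf L^j\hat z=\lambda^2\mathbf M^j\hat z$ and is supported on unforced interior masses.

For $\lambda\neq0$, the matrix $E=E(\lambda,\zeta)$ depends on the lengths only through $\zeta_i=e^{-\mathrm i\lambda\ell_i/c_i}$. It is a Laurent polynomial in $(\lambda,\zeta)$. With $a^\pm_\alpha=\hat f_\alpha\pm\mathrm i\lambda\eta_\alpha\hat z_\alpha$, the equation $q_i=0$ reads
$$a^+_{\alpha'}=-\zeta_ia^-_\alpha,\qquad a^+_\alpha=-\zeta_ia^-_{\alpha'}.\tag{1}$$

**Definition 2.** For $\lambda>0$, let $Z_j(\lambda)\subset\mathbb C^{d_j}$ be the real vector space of amplitudes $a_\alpha=a^+_\alpha$ at the string ends at $j$, obtained from real $\xi$ with $\hat f_\beta=0$ at all interior masses. A nonzero $a\in\bigoplus_jZ_j(\lambda)$ is *balanced* if $|a_\alpha|=|a_{\alpha'}|$ on every string.

These conditions do not involve the lengths.

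**Theorem 1 (Algebraic criterion).** *Fix a design.*

*(i) If there is an internal mode, or if balanced vectors exist for arbitrarily large $\lambda$, then the network is exactly controllable only for a meagre set of lengths.*

*(ii) Otherwise, if the strings are linear, it is exactly controllable for all lengths outside a closed set of measure zero.*

*Proof.* Steps 1 and 2 prove (i), and Steps 3–5 prove (ii).

**Step 1 (a dense set of lengths).** For real data, $a^-=\overline{a^+}$. A balanced vector therefore satisfies (1) for some $\zeta\in\mathbb T^n$. It gives a hidden mode whenever $e^{-\mathrm i\lambda\ell_i/c_i}=\zeta_i$ for all $i$. These lengths form a grid with mesh sizes $2\pi c_i/\lambda$. If $\lambda$ can be arbitrarily large, the union of the grids is dense. An internal mode is a hidden mode for all lengths.

**Step 2 (meagreness).** Let $\mathcal C_N$ be the set of triples $\pi=(m,\kappa,\ell)$ for which Definition 1 holds with $k,T,C\le N$. We claim that a triple $\pi^*$ with a hidden mode lies outside the closure of $\mathcal C_N$.

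Rescale the strings to $[0,1]$, and let $\phi^i$ be the string components of the mode. For a motion with parameters $\pi$, put
$$J(t)=\sum_i\rho_i\ell_i\int_0^1u^i\phi^i\,dx+\sum_\alpha m_\alpha z_\alpha\hat z_\alpha .$$
Since $\hat z$ vanishes at simple nodes and forced masses,
$$\ddot J=-\sum_i\int_0^1G^i(u^i_x/\ell_i)\phi^i_x\,dx-\sum_j\langle\mathbf L^jz,\hat z\rangle .$$
For $\pi=\pi^*$, a second integration by parts shows that the linear part of the right-hand side is $-\lambda^2J$. Here we use that $\hat f_\alpha z_\alpha=0$ at every simple node. For $\pi$ near $\pi^*$, a motion of norm at most $N\varepsilon$ thus satisfies
$$|\ddot J+\lambda^2J|\le C_N\big(|\pi-\pi^*|\,\varepsilon+\varepsilon^2\big).$$
If it starts from rest, the same bound holds for $J(T)$ with a larger $C_N$.

As the target take $(\varepsilon\psi,0)$, where $\psi$ is smooth, compactly supported inside one string, and not orthogonal to the mode. For an internal mode take $\varepsilon$ times the mode itself. Then $|J(T)|\ge c\varepsilon$. Letting $\varepsilon\to0$ bounds $|\pi-\pi^*|$ from below on $\mathcal C_N$. This proves the claim, and (i) follows from Step 1.

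**Step 3 (the exceptional lengths).** Assume the hypotheses of (ii). There is $\Lambda>0$ such that $E(\lambda,\zeta)$ is injective for all $\lambda\ge\Lambda$ and $\zeta\in\mathbb T^n$. By compactness of $[0,\Lambda]$, the set $\mathcal N$ of lengths with a hidden mode is closed. We show that it is null.

There is no hidden mode with $\lambda=0$. Such a mode has zero elastic energy, so it is constant on each connected component of the structure of strings and springs. A component where it is nonzero contains no simple node and no forced mass. If that component has no string, it carries an internal mode. If it has a string, it carries hidden modes of arbitrarily high frequency. Both cases are excluded.

Now let $\lambda>0$ and $E(\lambda,\zeta)\xi=0$, with $\xi$ complex and $\zeta\in(\mathbb C^*)^n$. Since $\mathbf L^j-\lambda^2\mathbf M^j$ is real and symmetric, summation over all string ends gives
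$$\sum_\alpha\eta_\alpha^{-1}\big(|a^+_\alpha|^2-|a^-_\alpha|^2\big)=4\lambda\operatorname{Im}\sum_\alpha\hat f_\alpha\overline{\hat z_\alpha}=0 .$$
Suppose that all $|\zeta_i|<1$, or that all $|\zeta_i|>1$. Then (1) forces $a^\pm=0$, and $\xi=0$ because there is no internal mode. This is the stability property of secular polynomials used in [12].

Let $F$ be the greatest common divisor of the maximal minors of $E$ in $\mathbb C[\lambda^{\pm1},\zeta_1^{\pm1},\dots,\zeta_n^{\pm1}]$. Fix $\lambda\ge\Lambda$. For every $\zeta^0\in\mathbb T^n$, the function $s\mapsto F(\lambda,s\zeta^0)$ has no zero in $\mathbb C^*$, so it is a monomial. Hence $F(\lambda,\cdot)$ is homogeneous. It has no zero with all $|\zeta_i|<1$, so it has none in $(\mathbb C^*)^n$ and is itself a monomial.

This holds for all $\lambda\ge\Lambda$, so $F=F_0(\lambda)\zeta^\nu$. By injectivity for $|\zeta_i|<1$, the factor $F_0$ has no zero on $(0,\infty)$.

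The minors divided by $F$ have no common factor. Their common zero set therefore has complex dimension at most $n-1$. Its intersection with the totally real manifold $(0,\infty)\times\mathbb T^n$ has real dimension at most $n-1$. The set $\mathcal N$ is covered by the images of this intersection under the countably many maps
$$\ell_i=c_i(2\pi k_i-\arg\zeta_i)/\lambda,\qquad k_i\in\mathbb Z.$$
It is therefore null.

**Step 4 (a bound in the complex plane).** Fix $\ell\notin\mathcal N$, and regard $E$ as an even entire function of $\lambda$. The function
$$\lambda\mapsto\min\{|E(\lambda,\zeta)\xi|:\ \zeta\in\mathbb T^n,\ |\xi|=1\}$$
is semialgebraic and positive on $[\Lambda,\infty)$, so it decays at most polynomially [6]. With compactness on $[0,\Lambda]$, this gives
$$|E(\lambda)\xi|\ge c\langle\lambda\rangle^{-M}|\xi|\tag{2}$$
for real $\lambda$. The derivative $E'$ grows polynomially in the strip $|\operatorname{Im}\lambda|\le1$. Hence (2) persists for $|\operatorname{Im}\lambda|\le c'\langle\lambda\rangle^{-M'}$.

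For the remaining $\lambda$ we use the operator
$$\mathcal A(\phi,z)=\big(-c_i^2\phi^i_{xx},\ (\mathbf M^j)^{-1}(\mathbf L^jz-f)\big),$$
where $f$ is the linearized force. Its domain consists of $H^2$ strings that are attached to their masses and vanish at simple nodes. It is self-adjoint and nonnegative for the scalar product weighted by $\rho_i$ and $m_\alpha$.

Given $\xi$, solve the ordinary differential equation on each string with the data at $x=0$. Add a polynomial $x^2(c'+c''x)$ of size $O(|q_i|)$ to match the data at $x=\ell_i$. Together with $\hat z$, this gives an element $\Phi$ of the domain with
$$\|(\mathcal A-\lambda^2)\Phi\|\le C\langle\lambda\rangle^2|E\xi|,\qquad |\xi|\le C\langle\lambda\rangle^2\big(\|\Phi\|+|E\xi|\big).$$
The second bound follows from the $H^2$ trace inequality. Since $\operatorname{dist}(\lambda^2,[0,\infty))\ge|\operatorname{Im}\lambda|^2$, we obtain
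$$|\xi|\le C\langle\lambda\rangle^4|\operatorname{Im}\lambda|^{-2}|E\xi|.$$
Thus (2) holds on all of $\mathbb C$, with new constants.

**Step 5 (construction of the motion).** Let $w(t)$ collect the Cauchy data at the ends $x=\ell_i$ and the displacements of the interior masses. By d'Alembert's formula, the uncontrolled node equations take the form $P*w=0$, where $P$ is a matrix of compactly supported distributions. On the Fourier side, symmetry of $\mathbf L^j-\lambda^2\mathbf M^j$ gives
$$\xi^T\widehat Pw=\sum_{\text{ends}}(\hat f_\alpha z_\alpha-\hat z_\alpha f_\alpha)+\sum_{\text{interior}}\hat f_\beta z_\beta .$$
As $\det\Theta_i=-1$, the two ends of string $i$ together contribute $q_{i,2}z_{\alpha'}-q_{i,1}f_{\alpha'}$. So $\widehat P^T$ equals $E$ up to the order and signs of its rows. By (2) and the Cauchy–Binet formula, the maximal minors $\Delta_r$ of $\widehat P$ satisfy $\sum_r|\Delta_r|\ge c\langle\lambda\rangle^{-M''}$.

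We apply Hörmander's theorem [11], combined with the Paley–Wiener–Schwartz theorem. It states that finitely many Fourier transforms $\Delta_r$ of compactly supported distributions generate the ring of all such transforms if
$$\sum_r|\Delta_r(\lambda)|\ge c\langle\lambda\rangle^{-C}e^{-C|\operatorname{Im}\lambda|}\qquad\text{on }\mathbb C.$$
So $\sum_r g_r\Delta_r=1$ in this ring. Adjugate matrices provide $Q_r$ with $\widehat PQ_r=\Delta_rI$. Let $Q$ be the real part of the inverse transform of $\sum_r g_rQ_r$. It has compact support and finite order, and it is a right inverse of $P$ for convolution.

The residual $P*w^\chi$ is supported in $|t-T/2|\le1+\tau$; extend it by zero. For large $T$ and $k$, the function
$$w=w^\chi-Q*(P*w^\chi)$$
is a $C^2$ splice of size $O(\varepsilon)$ with $P*w=0$. It defines the required motion, and the controls are read off from the remaining node equations. ∎

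## 4. Controllability properties of (E)

We first allow all designs. Let $o(X)$ be the number of nodes $j\in X$ for which $d_j-p_j$ is odd.

**Theorem 2 (Parity law).** *Given $\mathcal G$, the numbers $p_j$ and the materials $(\rho_i,G^i)$, the following are equivalent.*

*(a) Some design is exactly controllable for a non-meagre set of lengths.*

*(b) Some design is exactly controllable for all lengths.*

*(c) $o(X)\le b(X)+p(X)$ for every $X\subset\mathcal J$.*

*(d) The strings can be partitioned into trails, at most $p_j$ of which start at each node $j$.*

*The design in (b) may have disconnected spring graphs. For linear strings, these conditions are also equivalent to:*

*(e) Some design in which every spring graph is connected is exactly controllable for all lengths outside a closed null set.*

**Corollary 1.** *Let $\omega$ be the number of nodes of odd degree, simple nodes included. Over all positions of the controls and all designs, the least number of controls giving exact controllability for a non-meagre set of lengths is $\max\{1,\omega/2\}$.*

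**Corollary 2.** *Linearize the spatial model of [15] at a planar stretched equilibrium without gravity, and allow $p_j$ controls with values in $\mathbb R^3$ at node $j$. If (c) fails, then for a dense set of densities $(\rho_i)$ the linearized system has a mode that no control affects.*

Next we consider *intact* junctions. These have no interior masses, and all their stiffnesses $\kappa_{\alpha\beta}$ are positive. The controls now act at simple nodes only, and $\mathcal J_0$ denotes the set of uncontrolled nodes.

For $j\in X\subset\mathcal J_0$, let $K_j$ be the set of ends at $j$ whose strings leave $X$, and let $W_j$ be the set of the other ends at $j$. Put
$$r_X(j)=|W_j|-|K_j|,\qquad r_X(Y)=\sum_{j\in Y}r_X(j).$$

**Definition 3.** A nonempty set $X\subset\mathcal J_0$ is a *trap* if $e(Y)<r_X(Y)$ for every nonempty $Y\subset X$.

**Theorem 3 (Intact junctions).** *Consider intact junctions and controls at simple nodes.*

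*(i) If there is a trap, the exactly controllable triples $(m,\kappa,\ell)$ form a meagre set. For generic $(m,\kappa)$, the exactly controllable lengths form a meagre set.*

*(ii) If there is no trap, the network is exactly controllable for a nonempty open set of triples. If moreover the strings are linear, then for generic $(m,\kappa)$ it is exactly controllable for all lengths outside a closed null set.*

### 4.1. Proof of the parity law

The balance conditions are real quadratic equations, so counting unknowns does not produce a solution. We use the following lemma instead. Its extension over skeleta follows the pattern of topological proofs of Hall-type theorems [1].

**Lemma 2.** *Let $V$ be a finite-dimensional real vector space, with $e$ pairs $\{a_\alpha,a_{\alpha'}\}$ of real-linear maps $V\to\mathbb C$. For every index set $I$ containing at most one member of each pair, assume that*
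$$V(I):=\{v\in V:\ a_\alpha(v)=0\text{ for all }\alpha\in I\}$$
*has dimension at least $e-|I|+1$. Then some $v\ne0$ satisfies $|a_\alpha(v)|=|a_{\alpha'}(v)|$ for all pairs.*

*Proof.* Consider the cube $[-1,1]^e$. For the $i$-th pair, label the facet $y_i=1$ by $\alpha$ and the facet $y_i=-1$ by $\alpha'$. The faces of the cube then correspond to the sets $I$, and the face $F_I$ has dimension $s=e-|I|$.

We construct a continuous map $\gamma$ on the cube that sends each $F_I$ into the unit sphere of $V(I)$, by induction on $s$. For $s=0$ this sphere is nonempty. For $s\ge1$, the boundary of $F_I$ consists of faces $F_{I'}$ with $I'\supsetneq I$, and $V(I')\subset V(I)$. So $\gamma$ already maps the $(s-1)$-sphere $\partial F_I$ into the sphere of $V(I)$, which has dimension at least $s$. This map is null-homotopic and extends over $F_I$.

The function $|a_{\alpha'}(\gamma(y))|-|a_\alpha(\gamma(y))|$ is nonnegative on $y_i=1$ and nonpositive on $y_i=-1$. By the Poincaré–Miranda theorem, $e$ continuous functions with these signs have a common zero $y$. Take $v=\gamma(y)$. ∎

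*Proof of Theorem 2.* Both (b) and (e) imply (a).

**Step 1: (a) implies (c).** Suppose that $o(X)>b(X)+p(X)$, and take any design. For large $\lambda$,
$$\dim Z_j(\lambda)\ge\nu_j:=d_j-p_j .$$
At a simple node this is immediate. At a multiple node, the displacements are subject to one condition for each interior mass and one for each forced mass. The map from these displacements to the amplitudes is injective as soon as the interior block of $\mathbf L^j-\lambda^2\mathbf M^j$ is invertible.

Let $V$ consist of those $a\in\bigoplus_{j\in X}Z_j(\lambda)$ that vanish at the ends of the $b(X)$ strings leaving $X$. As pairs take the ends of the $e(X)$ strings inside $X$. In $V(I)$, let $n_j$ be the number of amplitudes required to vanish at $j$, so that $\sum_jn_j=b(X)+|I|$. Each of them imposes two real conditions. Every integer $r$ satisfies $\max\{r,0\}\ge\lceil r/2\rceil$, and so
$$\dim V(I)\ge\sum_{j\in X}\max\{\nu_j-2n_j,0\}\ge\sum_{j\in X}\big(\lceil\nu_j/2\rceil-n_j\big).$$
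Since $\sum_{j\in X}d_j=2e(X)+b(X)$, the last sum equals
$$e(X)-|I|+\tfrac12\big(o(X)-b(X)-p(X)\big).$$
This is an integer greater than $e(X)-|I|$. Lemma 2 gives a vector whose extension by zero is balanced. This holds for every large $\lambda$, so Theorem 1(i) excludes (a).

**Step 2: (c) implies (d).** Add a vertex $*$ and join it to each $j$ by $p_j$ edges. Let $O\subset\mathcal J$ be the set of nodes that now have odd degree, so that $|O\cap X|=o(X)$. Temporarily join a source to each node of $O$ by one edge. The cut that separates the source and $X$ from the rest has size
$$|O\setminus X|+b(X)+p(X)\ge|O|.$$
By Menger's theorem there are edge-disjoint paths from $*$ to the nodes of $O$, one for each node.

After these paths are removed all degrees are even, so the remaining edges split into cycles. The paths, and the cycles through $*$, are trails starting at $*$. There is at least one such trail, because $p(\mathcal J)\ge1$.

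As long as another cycle remains, connectedness of $\mathcal G$ provides one that shares a node of $\mathcal J$ with a trail. Insert it into that trail. Finally delete the edges at $*$ and discard empty trails. This gives (d).

**Step 3: (d) implies (b).** Use unit masses and no interior masses. Join two ends by a unit spring exactly when a trail passes from one to the other. If a trail starts at a multiple node, force its first mass. The system splits into one chain for each trail.

Take $k=3n-1$, and start at the last end of a chain. At a simple node, use the Cauchy data $(z^\chi,f^\chi)$. At a free mass, use $z=z^\chi$ and
$$f=f^\chi+m\big(2\dot\chi(\dot z^--\dot z^+)+\ddot\chi(z^--z^+)\big).\tag{3}$$
Then $f\in C^{k-1}$ and $m\ddot z=f$. Lemma 1(B) gives a $C^k$ splice of the last string.

Suppose that a string has been constructed in $C^r$, and that its end $\alpha$ is joined to the end $\beta$ of the preceding string. As in [15], solve the two mass equations by
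$$z_\beta=z_\alpha+\ddot z_\alpha-f_\alpha,\qquad f_\beta=\ddot z_\beta+z_\beta-z_\alpha .$$
These are splices in $C^{r-2}\times C^{r-4}$, and they generate the preceding string in $C^{r-3}$. The first string of the chain is then at least $C^2$, and its first end defines the control. All bounds are linear in $\varepsilon$, and all widths are at most $1+n\tau$.

**Step 4: (d) implies (e) for linear strings.** Start from the design of Step 3. At each junction, order the components of the spring graph and choose one mass in each. Connect consecutive chosen masses by a chain of $2n$ interior unit masses and unit springs. Every spring graph is now connected.

There is no internal mode. Indeed, if all end masses are at rest and free of string forces, the equation of the first chosen mass shows that its interior neighbor is at rest. The equations of the following masses propagate this along all the chains.

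For large $\lambda$, eliminate the interior masses. This changes $\mathbf L^j-\lambda^2\mathbf M^j$ by bounded diagonal entries and by off-diagonal entries of size $O(\lambda^{-4n})$.

Suppose that $a$ is balanced. At the first end of a trail, $|a_\alpha|\le C\lambda^{-4n}|a|$. The modulus is preserved along each string. Across a spring of the trail, the two mass equations give
$$|a_\beta|\le C\lambda^3\big(|a_\alpha|+\lambda^{-4n}|a|\big).$$
Hence $|a|\le C\lambda^{-n}|a|$, which is impossible for large $\lambda$. Theorem 1(ii) gives (e). ∎

*Proof of Corollary 1.* Since $o(\mathcal J)\ge\omega-p(\mathcal J)$, condition (c) for $X=\mathcal J$ gives $p(\mathcal J)\ge\omega/2$. Conversely, by the Euler–Listing theorem, a connected graph is a union of $\max\{1,\omega/2\}$ edge-disjoint trails. Place a control at the start of each. ∎

*Proof of Corollary 2.* Let $s_i>1$ be the constant stretch of string $i$ and $V^i$ its elastic potential. The component of the linearized displacement normal to the plane solves the linear system (E) with $h_i=(V^i)'(s_i)/s_i>0$. The equilibrium does not depend on the densities, so we may use $\eta=(\eta_i)$ as the parameter. Note that $\ell_i/c_i=\ell_i\eta_i/h_i$.

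By Step 1 above, for all large $\lambda$ and all $\eta$ there is $\zeta(\lambda,\eta)\in\mathbb T^n$ at which $E$ has a kernel. It can be chosen semialgebraically [6]. By cylindrical decomposition, every nonempty open set of parameters contains a closed box with nonempty interior on which, for all large $\lambda$, each $\zeta_i$ is continuous and stays in a fixed half circle.

Write $\zeta_i=e^{\mathrm i\vartheta_i}$ there, with $\vartheta_i$ continuous and uniformly bounded. For large $\lambda$ and suitable integers $k_i$, the functions
$$\lambda\ell_i\eta_i/h_i+\vartheta_i(\lambda,\eta)-2\pi k_i$$
have opposite signs on the corresponding opposite faces of the box. The Poincaré–Miranda theorem gives a common zero, and hence a hidden mode. ∎

### 4.2. Proof of the result for intact junctions

At high frequency the balance conditions become linear, up to signs. For a multiple node $j\in X$, put
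$$B_j=(\kappa_{\alpha\beta}/m_\beta)_{\alpha\in K_j,\ \beta\in W_j}.$$
An element of $Z_j(\lambda)$ vanishes on $K_j$ exactly when $\hat z=0$ on $K_j$ and $y=(-\lambda^2m_\beta\hat z_\beta)_{\beta\in W_j}$ lies in $\ker B_j$. In that case
$$a|_{W_j}=y+\lambda^{-1}R_j(\lambda^{-1})\,y,\qquad y\in\ker B_j,\tag{4}$$
where $R_j$ is a matrix polynomial. At a clamped node with $K_j=\emptyset$, (4) holds with $B_j$ empty and $R_j=0$.

The entries of the $B_j$ are independent parameters. So a full rank condition that holds for one choice of real matrices $B_j$ holds for generic $(m,\kappa)$.

*Proof of Theorem 3(i).* Let $X$ be a trap, and fix a string $i$ inside $X$. On $\bigoplus_{j\in X}\mathbb R^{W_j}$ consider the following linear forms:

- the rows of all the $B_j$;
- the difference $y_\alpha-y_{\alpha'}$ for each string inside $X$ other than $i$;
- the two coordinates at the ends of $i$.

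We claim that they are generically independent. Assign each form of the last two kinds to one of the ends occurring in it, with at most $r_X(j)$ assigned ends at node $j$. This is possible by Hall's theorem, because the number of these forms that involve only nodes of a nonempty set $Y$ is at most $e(Y)+1\le r_X(Y)$.

At least $|K_j|$ ends in $W_j$ remain unassigned. Take for $B_j$ the projection onto $|K_j|$ of them. The forms then have a triangular minor with diagonal entries $\pm1$. This proves the claim.

For generic $(m,\kappa)$ the claim holds for every $i$. Then the map $y\mapsto(y_\alpha-y_{\alpha'})$ from $\bigoplus\ker B_j$ to $\mathbb R^{e(X)}$ is onto, and no coordinate vanishes identically on its kernel. Choose $y^*$ in the kernel with all coordinates nonzero.

By (4), the equations $|a_\alpha|^2-|a_{\alpha'}|^2=0$ are polynomial in $(\lambda^{-1},y)$. At $\lambda^{-1}=0$ they are solved by $y^*$, and their differential in $y$ is
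$$\big(2y^*_\alpha(dy_\alpha-dy_{\alpha'})\big),$$
which is onto. The implicit function theorem gives balanced vectors for all large $\lambda$.

Theorem 1(i) now gives the statement on lengths. Triples with a hidden mode are dense as well, so Step 2 of its proof gives the statement on triples. ∎

For (ii) we use a *layering*. This is a partition $Y_1,\dots,Y_S$ of $\mathcal J_0$, together with sets $A_j\subset W_j$. For $j\in Y_s$, the sets $K_j$ and $W_j$ refer to $X_s=Y_s\cup\dots\cup Y_S$. With $D_j=W_j\setminus A_j$, we require:

- the ends in $\bigcup_{j\in Y_s}A_j$ belong to pairwise distinct strings with both ends in $Y_s$;
- $|D_j|\le|K_j|$ for every $j$;
- each clamped node is a layer by itself and has $W_j=\emptyset$.

**Lemma 3.** *If there is no trap, there is a layering.*

*Proof.* Start with $X_1=\mathcal J_0$. If $X_s\ne\emptyset$, write $r=r_{X_s}$ and choose a minimal nonempty $Y_s\subset X_s$ with $e(Y_s)\ge r(Y_s)$. Put $X_{s+1}=X_s\setminus Y_s$.

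If some $j\in Y_s$ has $r(j)\le0$, then $Y_s=\{j\}$, and we take $A_j=\emptyset$.

Otherwise all $r(j)\ge1$. Then $Y_s$ contains no simple node: such a node does not satisfy the inequality alone, and deleting it would preserve the inequality. For nonempty $Y\subset Y_s$, the number of strings inside $Y_s$ that meet $Y$ is
$$e(Y_s)-e(Y_s\setminus Y)\ge r(Y_s)-r(Y_s\setminus Y)=r(Y),$$
by minimality. Hall's theorem assigns $r(j)$ incident strings to each $j$, with no string used twice. Let $A_j$ contain one end at $j$ of each of them. Then $|D_j|=|K_j|$. ∎

**Proposition 1.** *Fix a layering, with no interior masses. Let $\pi^0=(m,\kappa,\ell)$, with $\kappa\ge0$, satisfy at every multiple node*
$$\operatorname{rank}(\kappa_{\alpha\beta})_{\alpha\in D_j,\,\beta\in K_j}=|D_j|,\qquad \kappa_{\alpha\beta}=0\ \text{ for }\alpha\in A_j .$$
*Then the quasilinear network is exactly controllable for all triples near $\pi^0$.*

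*Proof.* Take states of class $C^{4S+2}$, and treat the layers in the order $s=S,\dots,1$. Put $k=4s+2$. At the start of stage $s$, assume that every string meeting $X_{s+1}$ has been constructed as a $C^k$ splice of size $O(\varepsilon)$, and that the node equations hold on $X_{s+1}$. Let $\theta\ge1+\tau$ be a common width.

If $Y_s$ is a clamped node, construct its string from the data $(0,f^\chi)$. Otherwise let $A=\bigcup_{j\in Y_s}A_j$. Construct each string inside $Y_s$ that has no end in $A$ from the data $(z^\chi,f^\chi)$ at one end, and proceed as follows.

**Step 1 (strings with an end in $A$).** For $\alpha\in A$ put $g^\pm_\alpha=m_\alpha\ddot z^\pm_\alpha-f^\pm_\alpha$. Let $g_\alpha\in C^{k-2}$ be a small splice of these functions, of width $\theta$.

By Lemma 1(A), solve the string equation with $m_\alpha\ddot z_\alpha-f_\alpha=g_\alpha$ in two ways. The solution $v^-$ has the initial state of $u^-$ and the displacement of $u^-$ at $\alpha'$. The solution $v^+$ has the final state of $u^+$ and the displacement of $u^+$ at $\alpha'$. By uniqueness, $v^-=u^-$ for $t\le T/2-\theta$, and $v^+=u^+$ for $t\ge T/2+\theta$.

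Apply (3) to the traces of $v^\pm$, and then use (B). This gives a spliced string solution $\mathcal T(g_\alpha)$ of width $\theta$ that satisfies $m_\alpha\ddot z_\alpha-f_\alpha=g_\alpha$. Moreover,
$$\|\mathcal T(g)\|_k\le C(\|g\|_{k-2}+\varepsilon),\qquad \|\mathcal T(g)-\mathcal T(\tilde g)\|_{k-1}\le C\|g-\tilde g\|_{k-3}.\tag{5}$$

**Step 2 (transfer at the junctions).** For $j\in Y_s$, the traces on $W_j$ are now known. The mass equations on $D_j$ form a linear algebraic system for $(z_\beta)_{\beta\in K_j}$, and its matrix is onto. Solve it by correcting $z^\chi$ with a fixed right inverse applied to the residual. The result is a $C^{k-2}$ splice of width $\theta$.

Define $\Gamma(g)_\alpha=-(\mathbf L^jz)_\alpha$ for $\alpha\in A_j$. This is again a splice of $g^\pm_\alpha$ of width $\theta$. The mass equations on $A$ say that $g=\Gamma(g)$.

**Step 3 (iteration).** Let $\delta$ be the largest stiffness of a spring attached to $A$. By (5),
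$$\|\Gamma(g)\|_{k-2}\le C\delta(\|g\|_{k-2}+\varepsilon),\qquad \|\Gamma(g)-\Gamma(\tilde g)\|_{k-3}\le C\delta\|g-\tilde g\|_{k-3}.$$
The constant is uniform near $\pi^0$, where we may assume $C\delta\le1/2$.

The iterates of $g^\chi$ remain $O(\varepsilon)$ in $C^{k-2}$ and converge in $C^{k-3}$. The corresponding strings converge in $C^{k-1}$, and the displacements on $K_j$ converge in $C^{k-3}$. The limits satisfy the mass equations on all of $W_j$.

**Step 4 (strings leaving $X_s$).** The mass equations on $K_j$ define spliced forces $f_\beta\in C^{k-5}$. By (B), the data $(z_\beta,f_\beta)$ generate these strings in $C^{k-4}$, with width $\theta+\tau$ and size $O(\varepsilon)$. This completes stage $s$.

After stage $1$, all strings are $C^2$ splices, and all node equations on $\mathcal J_0$ hold. The traces at the controlled nodes are the controls. ∎

*Proof of Theorem 3(ii).* Take a layering from Lemma 3. Since $|D_j|\le|K_j|$, a triple $\pi^0$ as in Proposition 1 exists. The nearby triples with positive stiffnesses form a nonempty open set.

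For linear strings, fix a layer $Y_s$ of multiple nodes and signs $\sigma_\alpha=\pm1$. Consider the system
$$B_j\,y|_{W_j}=0,\qquad y_\alpha=\sigma_\alpha y_{\alpha'}\qquad(j\in Y_s,\ \alpha\in A_j).\tag{6}$$
We can choose real matrices $B_j$ whose kernel is $\mathbb R^{A_j}$. For this choice (6) has only the zero solution, because $\alpha'$ lies in one of the sets $D_{j'}$. Hence, for generic $(m,\kappa)$, it has only the zero solution for every layer and all signs.

Suppose that balanced vectors exist along a sequence $\lambda\to\infty$. After passing to a subsequence, let $Y_s$ be the first layer on which they are nonzero. They vanish at the controlled nodes and on the earlier layers, so by balance they vanish on $K_j$ for $j\in Y_s$. In particular, $Y_s$ is not a clamped node.

Normalize the corresponding vectors $y$ on $Y_s$ and pass to the limit in (4). This gives a nonzero solution of (6) for some signs, which is a contradiction. There are no internal modes, so Theorem 1(ii) applies. ∎

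### 4.3. Examples: cycles and damaged junctions

**Example 1 (Square nets).** Take an $N\times N$ array of junctions of degree four, with $4N$ outer ends. Control the western and southern ends, and clamp the others. This network has $(N-1)^2$ independent cycles.

Use single nodes as layers: first the junctions, row by row from the south-west corner, and then the clamped ends. All $A_j$ are empty. Label the four masses of a junction by compass directions. By Proposition 1, the quasilinear net is exactly controllable for all masses and lengths if every junction satisfies
$$\kappa_{\mathrm{WE}}\,\kappa_{\mathrm{SN}}\ne\kappa_{\mathrm{WN}}\,\kappa_{\mathrm{SE}}.$$
A square frame of four equal springs is such a junction. Here $\omega=4N$, so these $2N$ controls attain the minimum in Corollary 1.

**Example 2 (A ring).** Take a ring of intact trivalent junctions, each with a controlled outer string. Label the outer end at a junction by $0$, and the two ring ends by $+$ and $-$ according to an orientation of the ring. The ring is a single layer, with $A_j=\{+\}$. System (6) has only the zero solution for all signs exactly when
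$$\prod_j\frac{\kappa^j_{0-}\,m^j_+}{\kappa^j_{0+}\,m^j_-}\ne1 .$$
Under this condition the linear ring is exactly controllable outside a closed null set of lengths. If all springs, masses and materials are equal, then $\hat z_0=0$, $\hat z_\pm=\pm1$ is balanced at every frequency. Changing a single ring mass therefore turns a meagre set of controllable lengths into one that contains an open dense set.

**Example 3 (Trivalent networks).** Let all $t$ multiple nodes have degree three and carry no control. Suppose that there are $p$ controlled ends, $q$ clamped ends and $\beta$ independent cycles. Counting strings gives
$$t+q-p=2(\beta+q-1).$$
For $X=\mathcal J_0$, condition (c) reads $t+q\le p$. So if $\beta+q\ge2$, every design is exactly controllable only for a meagre set of lengths. This applies to a honeycomb with just two cells, even when all of its outer ends are controlled.

**Example 4 (Damage can create controllability).** Take one junction of degree four, with a controlled string, a clamped string and a loop. The junction and the clamped node form a trap, with $r_X=2$ and $r_X=1$ respectively. So the intact network is controllable only for a meagre set of parameters.

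The graph is, however, a single trail starting at the control. Removing four of the six springs leaves the chain of Step 3 in the proof of Theorem 2, which is exactly controllable for all lengths.

## 5. Conclusion and future directions

For scalar strings, the number of controls needed with the best spring–mass junctions is the number of strokes needed to draw the graph. With intact junctions and boundary controls, traps are the only obstruction to controllability on an open set of parameters.

Several questions remain open.

- In Theorem 3(ii), controllability for generic masses and stiffnesses is proved for linear strings. For quasilinear strings we obtain a nonempty open set of parameters, and all generic parameters when there is a layering with every $A_j$ empty.
- The negative results for quasilinear strings use the linear bound in Definition 1. They do not exclude controls that are much larger than the data. Also, a meagre set of lengths may have full measure, as happens for the Diophantine conditions in [7].
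- At non-planar equilibria of the spatial model, no scalar component need decouple, and we do not know the corresponding count.
- We have not determined the sharp asymmetric state spaces or the minimal control time.
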